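# WHEN THE SUMMED STREAM IDENTIFIES ATTENTION-HEAD RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent construction reverses the ranking of two attention heads without changing any residual stream. Its alternative components, however, are not attention heads. We ask whether the summed stream identifies the ranking among components that are. Patch $T$ groups of positions of one prompt in all $2^T$ combinations, and record only the final-token stream leaving the layer. For $H$ heads and almost all weights, we prove that the records span an affine space of dimension $\min\{HT,2^T-1\}$, and that this law governs identification. If $2^T<HT+1$, a layer of the same shape, with the same attention patterns, matches every record and reverses any designated pair. If $2^T\ge HT+3$, the records determine every head's response, against all competing $H$-head layers. The only remaining case, $2^T=HT+2$, leaves finitely many possibilities. For twelve heads, six groups fail and seven suffice. At the shape of GPT-2 Small, 256 masked evaluations of a layer then determine all twelve interchange displacements between two prompts, without access to the weights or to any individual head.

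## 1 INTRODUCTION

Circuit analyses rank attention heads by interchanging their writes between prompts (Vig et al., 2020; Wang et al., 2023). Anonymous (2026) shows that such a ranking can be reversed by adding a term $W\phi$ to one write and subtracting it from another. No upstream patch, downstream patch or reading of the summed stream detects the change (their Prop. 1). The redistributed writes are no longer outputs of attention heads, and that work concludes that an evaluator without weights or write logs must trust the reported decomposition.

We ask: *can evidence that never separates the heads determine their writes, if one knows only that they are attention heads?* It can. Each head normalizes by its own softmax denominator, and joint patches of several positions reveal those denominators in the sum.

**Contributions.**

1. **Joint position patches obey an exact rank law** (Thm. 1). Each head adds $T$ dimensions until the table is full.
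2. **Identification has a sharp threshold** (Thm. 2), at $T=\log_2H+\log_2\log_2H+O(1)$. Below it, the reversing witness is a weight edit inside the architecture. Above it, uniqueness needs no assumption on the competitor's weights.
3. **A reported head ranking can be audited from the stream** (§4). With one additional group of positions, decoding is linear algebra.

## 2 SETUP

The site is the final token of one attention layer with $H\ge2$ heads, residual width $d$ and head dimension $d_{\rm head}$. Let $z_p$ be the normalized incoming stream at position $p$, and $z_\star$ the one at the final position. Head $i$ writes

$$a_i=O_iV_i\,\frac{\sum_p e^{\sigma_{ip}}z_p}{\sum_p e^{\sigma_{ip}}},\qquad \sigma_{ip}=\langle R_pK_iz_p,\;Q_iz_\star\rangle .$$

The $R_p$ are fixed invertible matrices, so rotary positions are allowed. The outgoing stream is $h=c+\sum_ia_i$, where $c$ collects the incoming stream, the output bias and any parallel MLP write. As in Anonymous (2026), a fixed readout $\Psi:\mathbb R^d\to\mathbb R$ scores this stream. We take $\Psi$ to be nonconstant and real-analytic.

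**Switches.** A *switch* is a nonempty group of non-final positions. Turning it on either replaces their incoming streams by counterfactual ones or masks them from attention, for all heads alike. Fix $T$ disjoint switches. Their settings form the cube $Y=\{\pm1\}^T$, and $y^\circ=(1,\dots,1)$ is the unpatched run. The evidence is the *table* $h:Y\to\mathbb R^d$.

Interchanging head $i$ from the fully patched run into the unpatched one has effect

$$\theta_i=\Psi\big(h(y^\circ)+a_i(-y^\circ)-a_i(y^\circ)\big)-\Psi\big(h(y^\circ)\big).$$

The gap between two designated heads, numbered 1 and 2, is $\Delta=\theta_1-\theta_2$.

Each input vector is present according to an indicator $1$ or $(1\pm y_t)/2$. Every write is therefore a ratio of affine functions of $y$.

**Definition 1 (Split).** A *split* of the table is an expression

$$h(y)=h(y^\circ)+\sum_{i=1}^H\frac{M_i(y)}{D_i(y)},\tag{1}$$

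taken up to the order of its terms. Here $D_i$ is scalar, affine and nowhere zero on $Y$, with $D_i(y^\circ)=1$, and $M_i$ is $\mathbb R^d$-valued and affine, with $M_i(y^\circ)=0$.

Every $H$-head softmax layer that reproduces the table supplies a split, with $M_i/D_i=a_i(y)-a_i(y^\circ)$. A split determines every $\theta_i$.

## 3 THE SUMMED STREAM IDENTIFIES THE HEADS ABOVE A SHARP THRESHOLD

We assume throughout:

(H1) *Independent inputs:* the vectors $z_p$ occurring in the experiment, original and counterfactual, are linearly independent.

(H2) *Width:* $d_{\rm head}\ge T+1$ and $d\ge HT$.

"Almost all weights" refers to Lebesgue measure on the layer's matrices and output bias, with the inputs fixed.

**Theorem 1 (Rank law).** *For almost all weights, the $2^T$ recorded streams span an affine space of dimension $\min\{HT,\;2^T-1\}$.*

Define the *surplus* $\kappa=2^T-1-HT$. When positive, it counts the independent affine relations among the records. It is never zero, since $H\ge2$ and no integer $T>1$ divides $2^T-1$.

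**Theorem 2 (Identification threshold).** *For almost all weights:*

1. *If $\kappa<0$, the value and output matrices can be edited, at the same head dimension, to give $\Delta$ either sign while preserving the whole table. All attention patterns are unchanged.*
2. *If $\kappa\ge1$, the table has finitely many splits.*
3. *If $\kappa\ge2$, the table has exactly one split. Every $H$-head layer that reproduces it has, after relabeling, the same denominators $D_i$ and the same effects $\theta_i$.*

The proofs are in App. A. The table reveals the function space $L=\sum_iA/D_i$, where $A$ denotes the affine functions on the cube. Counting dimensions does not exclude overlaps among the summands, or a spurious denominator $D^*$ with $A/D^*\subseteq L$. We show that an overlap would put a nonconstant rational vector in $L$, which the symmetry of the cube forbids unless $L$ is the whole space. A spurious denominator would have to share a nonconstant function with each of two true heads, and that is impossible too.

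**Remark 1 (The patches must be joint).** On the $T+1$ settings with at most one switch on, every function has the form $\ell/D$ with $\ell$ affine, whatever $D$ is. Patching one group at a time therefore places no constraint on how the response is divided among the heads.

Table 1 gives the threshold for three of the architectures studied by Anonymous (2026).

**Table 1: The threshold depends on the head count alone.**

| layer shape | $d$ | $H$ | reversible through | unique from | records |
|---|---|---|---|---|---|
| Pythia-1B | 2048 | 8 | $T=5$ | $T=6$ | 64 |
| GPT-2 Small | 768 | 12 | $T=6$ | $T=7$ | 128 |
| GPT-J-6B | 4096 | 16 | $T=6$ | $T=7$ | 128 |

## 4 AUDITING A REPORTED RANKING

**Two tables determine an ordinary interchange.** Switches hold the query fixed, whereas an interchange between two prompts changes it. A shared prefix connects the two settings.

**Corollary 1.** *Let $\kappa\ge2$. Let $x,x'$ be prompts of a causal model that share their first two tokens, have length greater than $T$, and each satisfy (H1). Divide the non-final positions of each into $T$ masking switches, the first two being $\{1\}$ and $\{2\}$. For almost all weights, the two tables determine, up to one relabeling of the heads, every displacement $a_i(x')-a_i(x)$ and every head's attention mass on every group.*

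*Proof.* For the prompt $x$, let $w_{it}>0$ be the attention mass of head $i$ on group $t$. Let $v_{it}$ be the attention-weighted mean of $O_iV_iz_p$ over that group. With $\beta_t=(1-y_t)/2$,

$$D_i=1-\sum_tw_{it}\beta_t,\qquad M_i=\sum_tw_{it}\beta_t\,\big(a_i(x)-v_{it}\big).$$

The unique split thus gives $w_{it}$ and $a_i(x)-v_{it}$, and likewise for $x'$. By causality, $v_{i1}$ and $v_{i2}$ are the same for both prompts, in the true layer and in any competitor. The differences $v_{i2}-v_{i1}$ are almost surely distinct across heads, so they match the two splits. Subtracting $a_i(x)-v_{i1}$ from $a_i(x')-v_{i1}$ gives the displacement. □

The evaluator can add each displacement to the stream and measure its effect. The redistributed network of Anonymous (2026) produces the same tables as the original, so its own stream yields the original effects. This is consistent with their theorem, which allows competitors that are not attention layers.

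**One more switch makes decoding linear algebra.**

**Proposition 1.** *If $2^{T-1}>H(T-1)+1$, then for almost all weights the split can be computed from the table by linear algebra of size polynomial in $2^T$ and $d$, including two $H\times H$ eigendecompositions.*

For twelve heads this asks for eight switches. The proof is in App. A.6.

## 5 RELATED WORK

**Coverage and redistribution.** The question, the single-site readout and the reversal criterion come from Anonymous (2026). Their rank law is empirical and concerns the stream entering the site. Theorem 1 concerns the stream leaving it. Their obstruction to realizing a witness in the weights holds the heads' output spaces fixed, and our witness moves those spaces.

**Identifiability of attention.** The full input–output function determines the heads of a layer under nondegeneracy conditions (Tran et al., 2025), and determines a generic LLaMA-style decoder up to its symmetries (Konda, 2026). Konda also treats heads as logarithmic derivatives. These results assume agreement on a continuum of inputs.

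**Recovery from queries.** Bhattamishra et al. (2026) extract one head from value queries. The closest result is that of Kim & Kim (2026), who extract $H$ heads from $4Hd^2-2H+1$ scalar queries. Their local step also separates heads by their denominators at a width-independent cost. It interpolates in one variable, using synthetic sequences with up to $2H$ copies of a token and position-free scores. Our positions stay in place and have two states each, so that interpolation is unavailable. We determine how many such positions are necessary and sufficient. The ratio form of a head under subset replacement also appears in lower bounds (Opazo, 2026).

**Hadamard products.** Up to rescaling coordinates, $L$ is a tangent space to the variety of pointwise products of $H$ elements of $A$ (Bocci et al., 2016). Our proof shows that this variety has dimension $\min\{HT+1,2^T\}$ for all $H$ and $T$. Dimensions of Hadamard products of linear spaces are known for two factors (Bernstein, 2022) and for generic spaces. The conjectured general formula fails for three factors (Antolini et al., 2025).

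**Tools.** We use the functional transcendence theorem of Ax (1971). The critical points in App. A.4 are those of master functions of hyperplane arrangements (Varchenko, 1995). Proving uniqueness by excluding extra points of tangency follows Chiantini & Ciliberto (2002). The eigenvalue step in Proposition 1 is standard simultaneous diagonalization (Leurgans et al., 1993).

## 6 LIMITATIONS

**Precision:** the results assume exact records and exclude a null set of weights. We ran no experiments, certify no trained checkpoint and give no bound on conditioning. **Access:** patches act directly on the layer's input, and only the final-token stream is recorded. Other protocols may have lower thresholds. **Architecture:** $H$ is known and the true heads have separate parameters. Heads are recognized by their attention masses and values, since their indices are unobservable. **The witness:** it matches the table and may differ on other inputs and positions. Its size is not bounded, and $\Psi$ is held fixed. **The boundary:** when $\kappa=1$, as for $(H,T)=(2,3),(6,5),(18,7)$, we prove finiteness and leave uniqueness open.

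## 7 CONCLUSION

The sum of an attention layer's writes determines how each head responds once about $\log_2H$ groups of positions are patched jointly. Below the threshold, a genuine attention layer can match the evidence and reverse the ranking. Above it, an evaluator with exact stream access can compute the decomposition that would otherwise have to be trusted.

## A FULL PROOFS

### A.1 Reduction to function spaces

Work in $\mathbb C^Y$ with the bilinear pairing $\langle f,g\rangle=\sum_yf(y)g(y)$, and put $N=2^T$. Let $A$ be the affine functions and $A_0$ those vanishing at $y^\circ$. Let $U$ be the set of nowhere-zero $D\in A$ with $D(y^\circ)=1$. Write

$$L_D=\{\ell/D:\ell\in A\}=\mathbb C\mathbf 1\oplus A_0/D,\qquad L=\sum_iL_{D_i}.$$

Thus $\dim L\le HT+1$. The tuple $\mathbf D=(D_1,\dots,D_H)$ is *generic* if its $HT$ free coefficients are algebraically independent over $\mathbb Q$.

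**Lemma 1.** *For almost all weights, $\mathbf D$ is generic, and the coordinates of the table together with $\mathbf 1$ span $L$. Any other real numerators in (1) can be realized by editing $O_i,V_i$, keeping each $a_i(y^\circ)$ fixed.*

*Proof.* If $Q_iz_\star\ne0$, then (H1) makes the linear map $K_i\mapsto(\sigma_{ip})_p$ surjective. The presence indicators span $A$, so $K_i\mapsto D_i$ is a submersion. Genericity therefore holds almost everywhere.

Write $a_i=O_iV_iZ_i/D_i$ with $Z_i$ affine. By (H1), the $T+1$ coefficient vectors of $Z_i$ are independent. Hence so are $Z_i(y^\circ)$ and the $T$ coefficient vectors of $Z_i-Z_i(y^\circ)D_i$ in a basis of $A_0$. Since $d_{\rm head}\ge T+1$, the matrix $O_iV_i$ can take any prescribed values on these vectors. Those values are $a_i(y^\circ)$ and the coefficients of $M_i$, which proves the last claim. Since $d\ge HT$, the $HT$ coefficient vectors of all the $M_i$ are independent for almost all weights. This gives the spanning claim. □

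A subspace is *rational* if rational vectors span it. An automorphism of $\mathbb C$ carries any generic tuple to any other and preserves rational subspaces. **An algebraic relation between $L$ and a rational subspace thus holds for all generic tuples once it holds for one.** We use this repeatedly.

Let $\Gamma$ be the group generated by sign flips and permutations of the coordinates of $Y$. It preserves genericity, after renormalizing at $y^\circ$. *Level $j$* is the span of the characters $y^I=\prod_{t\in I}y_t$ with $|I|=j$. Flips distinguish all characters, and permutations are transitive on each level. So every $\Gamma$-invariant subspace is a sum of levels, and is rational.

Call a rational subspace $\mathfrak b\ni\mathbf 1$ *blocking* if $\dim(\mathfrak b\cap L_D)\ge2$ for every $D\in U$. This is a closed determinantal condition over $\mathbb Q$, so it suffices to check it at one generic $D$.

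**Lemma 2.** *An invariant blocking subspace $\mathfrak b$ contains every level below $T$, and $\mathfrak b+L_D=\mathbb C^Y$ for generic $D$.*

*Proof.* Up to scale, take $D=1+\sum_t\tau_ty_t$ with $\tau$ small. Then $L_D$ is spanned by $\mathbf 1$ and the derivatives $\partial_{\tau_t}\log D$. For $|I|=j\ge1$, the coefficient of $y^I$ in $\log D$ is

$$(-1)^{j-1}(j-1)!\,\tau^I+\text{terms of higher degree}.$$

For $1\le j<T$, the indicator vectors of the $j$-subsets span $\mathbb C^T$. These coefficients therefore have Jacobian rank $T$ at some $\tau$. There the projection of $L_D$ to level $j$ has kernel $\mathbb C\mathbf 1$, so $\mathfrak b$ cannot omit level $j$. For $j=T$ the coefficient is nonconstant, so a generic $L_D$ supplies that one-dimensional level. □

### A.2 The rank law

We use the following form of Ax (1971, Thm. 3). *If holomorphic functions $\lambda_1,\dots,\lambda_n$ on a connected complex manifold are $\mathbb Q$-linearly independent modulo constants, then*

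$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\lambda_1,\dots,\lambda_n,e^{\lambda_1},\dots,e^{\lambda_n})\ge n+\operatorname{rank}(d\lambda).$$

**Lemma 3.** *Let $P\ni\mathbf 1$ be a subspace, and let $D$ minimize $\nu=\dim(P\cap L_D)$. Some rational subspace $\mathfrak b$ satisfies $P\cap L_D\subseteq\mathfrak b\subseteq P+L_D$.*

*Proof.* For $D'\in A$ near $D$, put $\lambda=\log(D'/D)\in\mathbb C^Y$. The map $D'\mapsto\lambda\bmod P$ has constant rank. Its local fiber $Z$ through $D$ is a connected manifold of dimension $\nu$, and $\lambda(Z)$ has tangent space $P\cap L_D$ at $0$.

Let $\mathfrak b$ be the smallest rational subspace containing $\lambda(Z)$, and let $n=\dim\mathfrak b$. It contains $P\cap L_D$. Choose $n$ entries of $\lambda$ that are coordinates on $\mathfrak b$. They vanish at $D$, so minimality of $\mathfrak b$ makes them $\mathbb Q$-linearly independent modulo constants on $Z$. Their Jacobian has rank $\nu$.

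Since $\lambda(Z)\subseteq\mathfrak b\cap P$, the entries of $\lambda$ have transcendence degree at most $\dim(\mathfrak b\cap P)$. Also, $Z$ satisfies the algebraic equations $\prod_y(D'(y)/D(y))^{m(y)}=1$ for all integer vectors $m\perp\mathfrak b$. Their linearization at $D$ is $\{\ell\in A:\ell/D\in\mathfrak b\}$. So the entries of $e^\lambda$ have transcendence degree at most $\dim(\mathfrak b\cap L_D)$. Ax's theorem gives

$$\dim(\mathfrak b\cap P)+\dim(\mathfrak b\cap L_D)\ge n+\nu.$$

These two subspaces of $\mathfrak b$ intersect in dimension $\nu$, so they span it. □

**Proposition 2.** *For generic $\mathbf D$, either $L=\mathbb C^Y$, or $\dim L=HT+1$ and every rational vector in $L$ is constant.*

*Proof.* Let $\mathfrak s$ be the span of the rational vectors in $L$. It is the same for all generic tuples, hence invariant. If it is blocking, Lemma 2 gives $L=\mathbb C^Y$.

Otherwise put $P_i=\mathfrak s+\sum_{j<i}L_{D_j}$. Since $D_i$ is generic over the field defining $P_i$, Lemma 3 applies. Its rational subspace lies in $L$, hence in $\mathfrak s$. Therefore $P_i\cap L_{D_i}\subseteq\mathfrak s\cap L_{D_i}=\mathbb C\mathbf 1$. Adding the heads one at a time gives $\dim L=\dim\mathfrak s+HT$. As $\dim L\le HT+1$, we get $\mathfrak s=\mathbb C\mathbf 1$. □

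In either case $\dim L=\min\{HT+1,N\}$. With Lemma 1, this proves Theorem 1.

### A.3 The witness

*Proof of Theorem 2(1).* Call $(f_i)$ a *relation* if $f_i\in L_{D_i}$ and $\sum_if_i$ is constant. Since $\kappa<0$, some relation has a nonconstant entry. The span of all entries of all relations, over all generic tuples, is then invariant and blocking. It contains $y_1$, by Lemma 2 if $T\ge2$ and trivially if $T=1$. So some entry takes different values at $y^\circ$ and $-y^\circ$.

Subtract constants to make every $f_i(y^\circ)=0$. Then $\sum_if_i=0$, and the numbers $\gamma_i=f_i(-y^\circ)$ sum to zero without all vanishing. Two of them differ. Relabeling heads preserves genericity, so every generic tuple has such a relation with $\gamma_1\ne\gamma_2$. We may choose it over $\mathbb Q(\mathbf D)$, and in particular real.

For $v\in\mathbb R^d$, add $vf_i$ to the write of head $i$. Lemma 1 realizes this edit, and the table is unchanged. The two designated interchange states $s_1,s_2$ become $s_1+\gamma_1v$ and $s_2+\gamma_2v$. They coincide, at a point $s$, when $v=(s_2-s_1)/(\gamma_1-\gamma_2)$. There the gap is zero and its gradient in $v$ is $(\gamma_1-\gamma_2)\nabla\Psi(s)$. The output bias translates $s$ without changing $\gamma$, so this gradient is nonzero for almost every bias. The gap takes both signs nearby. □

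### A.4 Finiteness

From now on $\kappa\ge1$. Then $\dim L^\perp=\kappa$, and $L$ contains no nonconstant rational vector. Call $D\in U$ *critical* for $\omega\in\mathbb C^Y$ if $\omega\perp L_D$.

**Lemma 4.** *Let $D$ be a smooth point of a positive-dimensional irreducible variety $Z$ of critical points of $\omega$. Some rational subspace $\mathfrak b\ni\mathbf 1$ is orthogonal to $\omega$ and contains a nonconstant element of $L_D$.*

*Proof.* Take a smooth projective model of $Z$. Each prime divisor gives an integer vector, listing the orders of the functions $D'\mapsto D'(y)$ along it. Let $\mathfrak b$ be spanned by these vectors and $\mathbf 1$. The form $\sum_y\omega(y)\,d\log D'(y)$ vanishes on $Z$, so its residues vanish. Thus $\omega\perp\mathfrak b$.

If an integer vector $m$ is orthogonal to $\mathfrak b$, then $\prod_yD'(y)^{m(y)}$ has no zeros or poles and is constant. Differentiating along a nonzero tangent vector $\ell\in A_0$ at $D$ gives $m\perp\ell/D$. Hence $\ell/D\in\mathfrak b$. □

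*Proof of Theorem 2(2).* Put $E=\{D\in U:L_D\subseteq L\}$. Avoiding countably many hyperplanes, choose $\omega\in L^\perp$ orthogonal to no nonconstant rational vector. By Lemma 4 its critical set is finite, and so is the subset $E$.

For any split with denominators $D_i'$, Lemma 1 gives $L\subseteq\sum_iL_{D_i'}$. The right side has dimension at most $HT+1$. So equality holds, and the spaces $A_0/D_i'$ are independent. The $D_i'$ are therefore distinct elements of $E$, and they determine the numerators. □

### A.5 Uniqueness

Let $\kappa\ge2$, which forces $T\ge4$. It remains to show that $E=\{D_1,\dots,D_H\}$. Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\mathbf D)$ in $\mathbb C$. Since $E$ is finite, its elements have coefficients in $\mathbb K$. Put $y_0=1$.

**Lemma 5.** *If $D$ is generic, $D^*\in U\setminus\{D\}$ and $L_D\cap L_{D^*}\ne\mathbb C\mathbf 1$, then $D^*\in\operatorname{span}(D,\;y_s\pm y_t)$ for some $0\le s<t\le T$ and one choice of sign.*

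*Proof.* Let $\ell/D=\ell^*/D^*$ be nonconstant, and regard $q=\ell D^*-\ell^*D$ as a quadratic form in $y_0,\dots,y_T$. It is nonzero, because $D$ divides neither $\ell$ nor $D^*$. It vanishes on the cube, so it is diagonal with trace zero. Its rank is at most $4\le T$, so it omits a variable.

All coefficients of $D$ are nonzero, so the other variables are coordinates on the hyperplane $D=0$. Restriction to this hyperplane thus preserves the rank of $q$. The restriction is $\ell D^*$, of rank at most two. Hence $q$ is a multiple of $(y_s-y_t)(y_s+y_t)$, and unique factorization modulo $D$ gives the claim. □

For $D$ critical for $\omega$, define the *Hessian* on $A_0$ by $S_D(\omega)(\ell,m)=\langle\omega,\ell m/D^2\rangle$. The same formula defines a form on $A$ modulo $\mathbb CD$, so its degeneracy does not depend on the normalization at $y^\circ$.

**Lemma 6.** *(a) If $\operatorname{trdeg}\mathbb Q(\omega)\ge N-2$, and $D,D^*$ are critical points of $\omega$ with singular Hessians, then $L_D\cap L_{D^*}\ne\mathbb C\mathbf 1$. (b) For $D\in E$, $\det S_D$ is a nonzero form of degree $T$ on $L^\perp$.*

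*Proof.* As $\delta$ ranges over the derivations of $\mathbb C$, applied entrywise, the vectors $\delta\omega$ form a subspace of $\mathbf 1^\perp$ of dimension $\operatorname{trdeg}\mathbb Q(\omega)$. Differentiate $\langle\omega,\ell/D\rangle=0$ for rational $\ell\in A_0$ and extend linearly:

$$\langle\delta\omega,\ell/D\rangle=S_D(\omega)(\ell,\delta D).$$

A nonzero kernel vector $\ell$ therefore gives a nonconstant function $\ell/D$ annihilating that subspace. In (a) the annihilator has dimension at most two and contains $\mathbf 1$, which proves the claim.

For (b), take $\omega\in L^\perp$ generic over $\mathbb K$. It is orthogonal to no nonconstant rational vector, so its critical set is finite. Thus $\mathbf D$ is algebraic over $\mathbb Q(\omega)$, and $\operatorname{trdeg}\mathbb Q(\omega)=HT+\kappa=N-1$. The annihilator is now $\mathbb C\mathbf 1$, so $S_D(\omega)$ has no kernel. □

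**Lemma 7.** *There is no blocking subspace $\mathfrak b$ for which $(L+\mathfrak b)^\perp$ is a hyperplane of $L^\perp$ on which some $\det S_{D_i}$ vanishes.*

*Proof.* Suppose there is, and enlarge $\mathfrak b$ to the span of all rational vectors in $L+\mathfrak b$. These properties hold for all generic tuples, so they also hold for every conjugate $g\mathfrak b$ with $g\in\Gamma$. We show that $\mathfrak b$ is invariant.

*Conjugates that share a nonconstant vector are equal.* They share a nonconstant rational vector $f$, which is not in $L$. Each is then the span of the rational vectors in $L+\mathbb Cf$.

*Even flips preserve $\mathfrak b$.* Distinct conjugates give distinct linear factors of $\det S_{D_i}$, so there are at most $T$ of them by Lemma 6(b). The flip group $\mathbb F_2^T$ permutes them. An orbit of size $2^r$ has a stabilizer of codimension $r\le2^r/2$. So the kernel of the action has dimension at least $T/2\ge2$. It is stable under coordinate permutations and contains a vector other than $0$ and the all-ones vector. Adding a suitable transposed copy gives a vector of weight two. Hence the kernel contains all flips of even weight.

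*A limit of $L_D$ gives explicit elements of $\mathfrak b$.* Let $\beta_t=(1-y_t)/2$ and $D_\epsilon=\epsilon^T+\sum_t\epsilon^{t-1}\beta_t$. As $\epsilon\downarrow0$,

$$\frac{\epsilon^{t-1}\beta_t}{D_\epsilon}\to\beta_t\prod_{s<t}(1-\beta_s),\qquad \frac{\epsilon^T}{D_\epsilon}\to\prod_s(1-\beta_s).$$

These $T+1$ limits are independent, and blocking is a closed condition. So $\mathfrak b$ contains a function

$$f=\sum_{j=0}^rc_j\prod_{t\le j}(1+y_t),\qquad r\ge1,\quad c_r\ne0.$$

Put $\chi=y_1\cdots y_T$. The joint eigenspaces of the even flips are $\operatorname{span}(y^I,\chi y^I)$, and $\mathfrak b$ contains the projection of $f$ to each. If $r=T$, this gives $\chi\in\mathfrak b$. If $r<T$, then $f$ does not involve $y_T$, and it gives $y_r\in\mathfrak b$. In that case, repeat the argument with coordinate $r$ ordered last. We conclude that $\mathfrak b$ contains either $\chi$ or two coordinates $y_r,y_{r'}$.

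If $\chi\in\mathfrak b$, all conjugates share $\chi$. Otherwise each transposition $(r\,s)$ with $s\ne r'$ fixes $y_{r'}$ and hence preserves $\mathfrak b$. Then $\mathfrak b$ contains level 1, which all conjugates share. Either way $\mathfrak b$ is invariant. Lemma 2 gives $L+\mathfrak b=\mathbb C^Y$, so $\kappa=1$, a contradiction. □

*Proof of Theorem 2(3).* Suppose $D^*\in E$ differs from every $D_i$. There are unique linear maps $C_i:A_0\to A_0$, defined over $\mathbb K$, with

$$\frac{\ell}{D^*}=\sum_i\frac{C_i\ell}{D_i}\qquad(\ell\in A_0).\tag{2}$$

At least two of them are nonzero. Otherwise $L_{D^*}=L_{D_i}$ for some $i$, and $g=D_i/D^*$ and all the $gy_t$ are affine. That forces $g$ to be constant, and so $D^*=D_i$. Fix $i$ with $C_i\ne0$.

*The two Hessians degenerate together.* For rational $m\in A_0$, let $\delta$ be the derivation of $\mathbb K$ with $\delta D_i=m$ and $\delta D_j=0$ for $j\ne i$. Put $Bm=\delta D^*$, and extend $B$ linearly. Apply $\delta$ to (2) for rational $\ell$ and pair with $\omega\in L^\perp$. The terms containing $\delta C_j$ lie in $L$ and drop out. This leaves the matrix identity

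$$S_{D^*}(\omega)\,B=C_i^\top S_{D_i}(\omega).$$

By Lemma 6(b), $B$ and $C_i$ have the same positive rank. The map $S_{D_i}(\omega)$ sends $\ker B$ into $\ker C_i^\top$, and $S_{D^*}(\omega)$ sends $\operatorname{im}B$ into $\operatorname{im}C_i^\top$. The map induced by the first on the quotients equals the restriction of the second, under isomorphisms independent of $\omega$. Its determinant is therefore a nonconstant common factor of $\det S_{D_i}$ and $\det S_{D^*}$.

Let $X\subset L^\perp$ be the zero set of an irreducible common factor, and take $\omega\in X$ generic over $\mathbb K$. Both Hessians are singular at $\omega$, and

$$\operatorname{trdeg}\mathbb Q(\mathbf D,\omega)=HT+\kappa-1=N-2.$$

*The tuple $\mathbf D$ is algebraic over $\mathbb Q(\omega)$.* Otherwise some $D_j$ is a generic, hence smooth, point of a positive-dimensional irreducible variety over $\overline{\mathbb Q(\omega)}$ consisting of critical points of $\omega$. Lemma 4 gives a rational $\mathfrak b\perp\omega$, which is blocking because $D_j$ is generic over $\mathbb Q$. Now $(L+\mathfrak b)^\perp$ is a proper subspace of $L^\perp$, defined over $\mathbb K$ and containing $\omega$. It must equal $X$, contrary to Lemma 7.

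*Conclusion.* We have $\operatorname{trdeg}\mathbb Q(\omega)=N-2$. Lemmas 6(a) and 5 give $D^*\in\operatorname{span}(D_i,\;y_s\pm y_t)$. The coefficient of $D_i$ is nonzero, because $D^*$ has no zero on $Y$. The same holds for a second head $j$ with $C_j\ne0$. So $D_j$ lies in the span of $D_i$ and two rational affine functions. Since $\dim A\ge5$, this contradicts genericity. □

### A.6 The decoder

*Proof of Proposition 1.* Compute $L$ from the table. On each face $y_T=\pm1$, the restricted denominators are generic. By Proposition 2, their spaces $L_{D_i}$ are independent modulo constants there.

Suppose $\sum_i\ell_i/D_i$ vanishes on one face. Then $\ell_i=c_iD_i$ on that face, with $\sum_ic_i=0$. So each $\ell_i-c_iD_i$ is a multiple of the indicator of the other face. Restricting all such elements of $L$ to the other face therefore yields exactly $\mathcal G=\operatorname{span}\{1/D_i\}$, a space of dimension $H$.

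Let $A'$ be the affine functions on this face. Compute the space $\mathcal R\subseteq\mathcal G\otimes A'$ of tensors that pointwise multiplication sends to a constant. By independence,

$$\mathcal R=\operatorname{span}\{D_i^{-1}\otimes D_i\}.$$

Contracting with two random linear functionals on $A'$ gives, almost surely, two isomorphisms $\mathcal R\to\mathcal G$. Their ratio has distinct eigenvalues, with eigenvectors $1/D_i$.

Doing this on both faces gives each restricted denominator up to scale. The coefficients of $y_1,\dots,y_{T-1}$ agree between the faces and are not proportional between different heads. They match the two lists and fix the relative scales, which determines every $D_i$. The numerators are then the unique solution of the linear system (1). □
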